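# Sparse Riemannian centroids with application to the geometric matrix mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many of its inputs are needed to approximate a Riemannian centroid (Karcher mean) when the retained inputs may be reweighted. For $d\times d$ positive definite matrices, $d^2+1$ inputs represent the mean exactly, while bounds of Frank-Wolfe type give an error proportional to the radius $D$ of the data. We first prove that on a symmetric Hadamard manifold of rank $r$, some $r+1$ inputs achieve error $O(\log D)$ as $D\to\infty$, whereas $r$ inputs can force error linear in $D$. We then specialize to matrices, where $r=d$. Here the logarithm is unavoidable with up to $2d-2$ inputs, but $O(d)$ inputs achieve an error that depends on $d$ alone, however ill-conditioned the data. These are existence results, and the constants in the upper error bounds depend on the manifold and are not explicit.

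## 1 Introduction

Let $A_1,\dots,A_m$ be points of a Hadamard manifold $\mathcal M$ with distance $\delta$. For $w$ in the probability simplex $\Delta_m$, their centroid is
$$G(w)=\operatorname*{argmin}_{y\in\mathcal M}\ \sum_i w_i\,\delta^2(y,A_i).$$
We are interested in the sparse approximation problem
$$\min\{\delta(G(w),G(v)) : v\in\Delta_m,\ |\operatorname{supp}v|\le k\}.\tag{1.1}$$
Write $\operatorname{err}_{\mathcal M}(k,D)$ for the supremum of (1.1) over all $m$, $w$ and data with $\max_i\delta(G(w),A_i)\le D$.

Our main case is the manifold $\mathbb P_d$ of Hermitian positive definite (HPD) matrices. Weber and Sra [2017] compute $G(w)$ there by running Riemannian Frank-Wolfe on the interval between the harmonic and arithmetic means. Frank-Wolfe methods build their iterates from few atoms, and in Euclidean space they prove the approximate Carathéodory theorem [Combettes and Pokutta, 2023]. The corresponding bound for (1.1) is $D/\sqrt k$.

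The two endpoints of the interval obey a bound of a different kind. Each can be approximated within a constant factor from $O(d)$ reweighted inputs, with no dependence on $D$ [Batson et al., 2012; de Carli Silva et al., 2016]. We ask whether the mean between them can be compressed in the same way. This does not follow from the result for the endpoints, since the interval can be arbitrarily long.

**Summary of results.** The paper makes three contributions.

- On a symmetric Hadamard manifold of rank $r$, we show that $r+1$ points give error $O(\log(2+D))$, while $r$ points can force error $D/r$ (Theorem 3.1).
- On $\mathbb P_d$ with $d\ge3$, we show that the logarithm is necessary for all $k\le 2d-2$ (Theorem 4.1).
- On $\mathbb P_d$, we show that $7000d$ matrices give an error bounded in terms of $d$ alone (Theorem 4.2). The absolute constant is not optimized, so this improves on the exact representation only for large $d$.

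For fixed $d$ and $D\to\infty$, the resulting picture is as follows.

| number of matrices | $\operatorname{err}_{\mathbb P_d}(k,D)$ |
|---|---|
| $k\le d$ | $\Theta(D)$ |
| $d+1\le k\le 2d-2$ | $\Theta(\log D)$ |
| $k\ge7000d$ | $O(1)$ |
| $k\ge d^2+1$ | $0$ (Carathéodory) |

If all inputs have spectra in $[a,\kappa a]$, then $D\le\sqrt d\log\kappa$. Thus $d+1$ of them reproduce the mean in the Loewner order within a factor $(2+\log\kappa)^{C_d}$, where $C_d$ depends only on $d$.

**Related work.** Exact representation by $\dim\mathcal M+1$ points extends to metric spaces with curvature bounds [Boukhateb et al., 2026]. The closest precursor of our results is due to Kleiner [1999]: in a CAT(0) space of dimension $r$, barycentric simplices with more than $r+1$ vertices are degenerate. Applied to asymptotic cones of symmetric spaces [Kleiner and Leeb, 1997], this yields $\operatorname{err}(r+1,D)=o(D)$ without a rate. Kleiner and Lang [2020] and Islam and Rago [2026] prove slimness of simplices above the rank. They treat quasi-isometrically embedded facets and projective simplices, respectively, rather than centroids.

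We borrow the link between asymptotic slopes and semistability from Kapovich et al. [2009], and uncrossing from Edmonds and Giles [1977]. One step of Lemma 4.5 is modeled on Norton's irreducibility test [Parker, 1984]. The Hilbert-Schmidt estimate in Lemma 4.4 is in the spirit of Bandeira et al. [2023].

## 2 Background

We write $\|\cdot\|$ for the Frobenius or Riemannian norm, and $P^\perp=I-P$ for an orthogonal projection $P$. Strong geodesic convexity gives
$$\delta(y,G(v))\le\Big\|\sum_i v_i\operatorname{Exp}_y^{-1}(A_i)\Big\|,\tag{2.1}$$
and the right side vanishes at $y=G(v)$. Sampling $k$ indices from $w$ therefore gives $\operatorname{err}(k,D)\le D/\sqrt k$. Carathéodory's theorem in the tangent space gives $\operatorname{err}(\dim\mathcal M+1,D)=0$.

On $\mathbb P_n$ we have $\delta(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|\ge\|\log A-\log B\|$ [Bhatia, 2007]. By congruence we may assume $G(w)=I$. Then $A_i=e^{X_i}$ with $\sum_i w_iX_i=0$.

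### 2.1 Changing the base point

Write a Hermitian matrix as
$$X=\mu I+\sum_e c_eQ_e,\qquad c_e>0,\tag{2.2}$$
where the $Q_e$ project onto the nested proper subspaces $W_e$ spanned by its top eigenspaces. For $g\in\mathbb P_n$, let $X^g$ be obtained by replacing each $W_e$ with $g^{-1}W_e$.

Equivalently, diagonalize $X=Q\Lambda Q^*$ with decreasing eigenvalues, and factor $g^{-1}Q=UB$ with $U$ unitary and $B$ upper triangular. Then $X^g=U\Lambda U^*$. The map $(X,g)\mapsto X^g$ is thus semialgebraic. It is locally bounded with closed graph, hence continuous.

The matrix $e^{-t\Lambda/2}Be^{t\Lambda/2}$ and its inverse are bounded for $t\ge0$. So the rays $e^{tX}$ and $ge^{tX^g}g$ are asymptotic. Let $b_X$ be $\|X\|$ times the Busemann function of the first ray. It is convex, and
$$\tfrac{d}{ds}\big|_{s=0}\,b_X(ge^{sT}g)=-\operatorname{tr}(X^gT).\tag{2.3}$$
We abbreviate $b_v=\sum_i v_ib_{X_i}$.

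**Lemma 2.1** (Transfer). *Let $A_i=e^{X_i}$, $v\in\Delta_m$, $g\in\mathbb P_n$ and $y=g^2$. Then*
$$\delta(I,G(v))\le2\delta(I,y)+\Big\|\sum_i v_iX_i^g\Big\|.$$
*If $y=G(v)$, then $\|\sum_i v_iX_i^g\|\le\delta(I,y)$.*

*Proof.* The distance between asymptotic rays is convex and bounded, hence nonincreasing. Therefore
$$\|\log(g^{-1}A_ig^{-1})-X_i^g\|\le\delta(A_i,ge^{X_i^g}g)\le\delta(I,y).$$
Both claims now follow from (2.1) and the vanishing of the gradient at $G(v)$. ∎

## 3 Sparse centroids on symmetric spaces

**Theorem 3.1** (Rank plus one points). *Let $\mathcal M$ be a symmetric Hadamard manifold whose maximal flats have dimension $r$. There is a constant $C_{\mathcal M}$ such that for all $D>0$,*
$$\operatorname{err}_{\mathcal M}(r,D)\ge D/r,\qquad \operatorname{err}_{\mathcal M}(r+1,D)\le C_{\mathcal M}\log(2+D).$$

Rescaling the irreducible factors of $\mathcal M$ preserves centroids and changes distances by bounded factors. For the upper bound we may therefore take $\mathcal M=\exp(\mathfrak p)$ to be a totally geodesic submanifold of some $\mathbb P_n$, where $\mathfrak p$ is a linear space [Eberlein, 1996, §2.6].

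We need one lemma. It is essentially Kleiner's degeneracy theorem at infinity, and we give a short direct proof.

**Lemma 3.2.** *Let $X_1,\dots,X_m\in\mathfrak p$ and $\sum_i w_iX_i=0$ with $w\in\Delta_m$. Then some $v\in\Delta_m$ with $|\operatorname{supp}v|\le r+1$ satisfies $\inf_g\|\sum_i v_iX_i^g\|=0$.*

*Proof.* Let $\mathcal C$ be the Euclidean cone over the Tits boundary of $\mathcal M$. Its points are asymptote classes of rays $\xi$ of constant speed $|\xi|$. We use three standard facts [Bridson and Haefliger, 1999, II.9-10; Kapovich et al., 2009].

- The cone $\mathcal C$ is CAT(0).
- It is a union of Weyl chambers of dimension $r$, and any chamber and any point lie in a common Euclidean apartment.
- The slope $s_i(\xi)=\lim_{t\to\infty}b_{X_i}(\xi(t))/t$ equals $-\|X_i\|\,|\xi|\cos\angle_{\rm Tits}(X_i,\xi)$.

So $s_i$ is a nonnegative multiple of a Busemann function on $\mathcal C$, and is convex. On each chamber, identified with the model chamber, it is one of finitely many linear functions. Consequently $\mathcal S=\{(s_i(\xi))_i:\xi\in\mathcal C\}$ is a finite union of polyhedral cones of dimension at most $r$. The set $\mathcal S+\mathbb R^m_+$ is convex, and hence is a full-dimensional polyhedral cone.

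The function $b_w$ is minimal at $I$, so this cone lies in $\{z:w\cdot z\ge0\}$. It therefore has a facet, whose inner normal $v$ can be taken in $\Delta_m$. A point of the facet is $s+z$ with $s\in\mathcal S$ and $z$ supported outside $\operatorname{supp}v$. Thus $m-1\le r+m-|\operatorname{supp}v|$.

All slopes of $b_v$ on $\mathcal M$ are nonnegative. For $\varepsilon>0$, the convex function $b_v+\varepsilon\delta(I,\cdot)$ has positive slopes, so it attains its minimum on $\mathcal M$. The gradient of $b_v$ there is tangent to $\mathcal M$ and has norm at most $\varepsilon$. Now use (2.3). ∎

*Proof (Theorem 3.1).* For the lower bound, take a regular simplex of circumradius $D$ in a maximal flat. Its centroids are Euclidean, and its center has distance $D/r$ from each facet.

For the upper bound we may assume $m=\dim\mathcal M+1$. Let $\mathcal K$ be the compact set of $m$-tuples in the unit ball of $\mathfrak p$ whose convex hull contains $0$. Let $L(\varepsilon)$ be the infimum of those $L\ge1$ for which every tuple in $\mathcal K$ admits an $(r+1)$-sparse $v\in\Delta_m$ and a $g\in\mathbb P_n$ with
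$$L^{-1}I\preceq g\preceq LI,\qquad\Big\|\sum_i v_iX_i^g\Big\|<\varepsilon.$$

By Lemma 3.2, each tuple admits some pair $(v,g)$ satisfying the second inequality. By continuity, this pair also serves nearby tuples. Compactness gives $L(\varepsilon)<\infty$.

The function $L$ is nonincreasing, and it is semialgebraic by the Tarski-Seidenberg theorem. Semialgebraic functions of one variable grow at most polynomially [Bochnak et al., 1998, §2.6]. Hence $\log L(1/D)\le C\log(2+D)$.

Apply this to the tuple $(X_i/D)_i$ with $\varepsilon=1/D$. Lemma 2.1 gives
$$\delta(I,G(v))\le4\sqrt n\log\big(2L(1/D)\big)+1.\qquad∎$$

## 4 Specializing to HPD matrices

The manifold $\mathbb P_d$ has rank $d$, so Theorem 3.1 applies with $k=d+1$. We now determine, up to a constant factor in $k$, when its logarithm can be removed.

### 4.1 The logarithm is necessary

**Theorem 4.1.** *For $d\ge3$ and $R\ge1$,*
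$$\operatorname{err}_{\mathbb P_d}(2d-2,\,2R)\ge\min\Big\{\frac{\sqrt R}{4d},\ \frac14\log R-\frac12\log(3d)\Big\}.$$

*Proof.* Put $\eta=R^{-1/4}$ and $\beta=\sqrt R/(2d-1)$. Let $z_1,\dots,z_{d-1}$ be an orthonormal basis of $(1,\dots,1)^\perp$, and let $\Pi=\sum_j z_jz_j^*$. Let $u_1,\dots,u_d$ be the columns of $B=\Pi+\eta\Pi^\perp$. Consider the $2d-1$ matrices
$$Ru_iu_i^*-\beta I,\qquad -R(1-\eta^2)z_jz_j^*-\beta I.$$
They sum to zero and have norm at most $2R$. So their exponentials, equally weighted, have mean $I$.

Suppose $v$ omits one of them. Write $G(v)=g^2$ and $\rho=\delta(I,g^2)$, so that $e^{-\rho}I\preceq g^2\preceq e^\rho I$. We may assume $\rho\le\beta/2$. Lemma 2.1 gives
$$\tfrac12\beta I\preceq S_+-S_-\preceq\tfrac32\beta I.$$
Here $S_+=g^{-1}BCBg^{-1}$, where $C\succeq0$ is diagonal and $C_{ii}=0$ if the matrix containing $u_i$ is omitted. The matrix $S_-\succeq0$ has rank at most the number of retained $z_j$.

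The left inequality implies $C\succeq\frac12\beta e^{-\rho}B^{-2}$. Comparing diagonal entries gives $C_{ii}\ge\beta e^{-\rho}/(2d\eta^2)$ for every $i$. Hence $S_+$ has $d-1$ eigenvalues that are at least $\beta e^{-2\rho}/(2d\eta^2)$.

It also follows that the omitted matrix contains some $z_j$, so $\operatorname{rank}S_-\le d-2$. By the right inequality, at most $d-2$ eigenvalues of $S_+$ exceed $\frac32\beta$. Thus $e^{-2\rho}\le3d\eta^2$. ∎

### 4.2 Bounded error with linearly many matrices

**Theorem 4.2.** *For every $d$ there is $C_d<\infty$ such that $\operatorname{err}_{\mathbb P_d}(7000d,D)\le C_d$ for all $D$.*

We will delete one matrix at a time. The proof needs three lemmas: a test that bounds the movement of the mean, a way to find many weakly acting inputs, and a selection result for stable modules.

For $K>1$ let $h_K(t)=t/(t+K(1-t))$. For $X$ as in (2.2) and a projection $P$, define
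$$F_K(X,P)=\mu\operatorname{tr}P+\sum_e c_e\operatorname{tr}h_K(Q_ePQ_e).$$

**Lemma 4.3** (Cut test). *Let $v\in\Delta_m$ satisfy*
$$\sum_i v_i\operatorname{tr}X_i=0,\qquad\sum_i v_iF_K(X_i,P)\le0\quad\text{for all projections }P.\tag{4.1}$$
*Then the mean of the $e^{X_i}$ satisfies $\delta(I,G(v))\le3d^{3/2}\log K$.*

*Proof.* Let $y=g^2$ minimize $b_v+\frac12\delta^2(I,\cdot)$. By (2.3), $\sum_i v_iX_i^g=\log y$, and so $\operatorname{tr}\log y=0$.

Suppose two consecutive eigenvalues of $y$ have ratio greater than $K$. Let $P$ be the spectral projection above this gap. Then $\operatorname{tr}(P\log y)>0$, and for some $c>0$ we have $Py^{-1}\preceq cP$ and $P^\perp y^{-1}\succeq cKP^\perp$.

Let $M_1$ and $M_2$ be the compressions of $Py^{-1}$ and $P^\perp y^{-1}$ to $W_e$. The trace of $P$ against the projection onto $g^{-1}W_e$ equals
$$\operatorname{tr}[(M_1+M_2)^{-1}M_1]=\dim W_e-\operatorname{tr}[(M_1+M_2)^{-1}M_2].$$
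This quantity increases with $M_1$ and decreases with $M_2$, so it is at most $\operatorname{tr}h_K(Q_ePQ_e)$. Now (4.1) gives $\operatorname{tr}(P\log y)\le0$, a contradiction.

Hence $\|\log y\|\le d^{3/2}\log K$, and Lemma 2.1 finishes the proof. ∎

The next lemma uses the arbitrary-rank form of the theorem of Marcus et al. [2015], due to Cohen and to Brändén [2018, Theorems 1.3-1.4]; see also Bownik [2023, Corollary 4.3]. It concerns matrices $B_i\succeq0$ with $\sum_i B_i\preceq I$ and $\operatorname{tr}B_i\le\varepsilon$. They can be partitioned into $s$ classes, each with sum at most $(s^{-1/2}+\varepsilon^{1/2})^2I$.

**Lemma 4.4** (Weak inputs). *Let $Y_e$ be Hermitian $d\times d$ matrices, indexed by disjoint finite sets $E_1,\dots,E_m$. Put*
$$\mathcal E_J(T)=\sum_{i\in J}\sum_{e\in E_i}\|[Y_e,T]\|^2,\qquad\mathcal E=\mathcal E_{[m]}.$$
*If $m\ge1440d$, then some $J$ with $|J|\ge m/240$ satisfies $\mathcal E_J\le\frac13\mathcal E$.*

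*Proof.* It suffices to treat Hermitian $T$. Since there are finitely many $J$, we may also replace $\mathcal E$ by $\mathcal E^\eta(T)=\mathcal E(T)+2\eta\|T\|^2$ and then let $\eta\downarrow0$.

For $N\succ0$, let $\Gamma_N=(\operatorname{Re}\operatorname{tr}NY_eY_f)_{e,f}\succeq0$. Choose $N$ minimizing the coercive function
$$\log\det(I+\Gamma_N)+\eta\operatorname{tr}N-\log\det N.$$
Set $R=(I+\Gamma_N)^{-1}$, $\Pi=I-R^{1/2}$ and $Z_e=\sum_f(R^{1/2})_{ef}Y_f$. Stationarity gives $M:=N^{-1}=\sum_e Z_e^2+\eta I$. Moreover,
$$(\operatorname{Re}\operatorname{tr}NZ_eZ_f)_{e,f}=I-R,\qquad\operatorname{tr}\Pi^2\le\operatorname{tr}(I-R)=\operatorname{tr}\Big(N\sum_e Z_e^2\Big)\le d.$$

Put $\tilde Z_e=M^{-1/4}Z_eM^{-1/4}$ and $\tilde T=M^{1/4}TM^{1/4}$, and let $\Psi(S)=\sum_e\tilde Z_eS\tilde Z_e$. Since $R\preceq I$,
$$\mathcal E^\eta(T)\ge2\operatorname{tr}(MT^2)-2\langle\tilde T,\Psi\tilde T\rangle,\qquad\|\tilde T\|^2\le\operatorname{tr}(MT^2).$$
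The Gram matrix of the $\tilde Z_e$ is at most $I-R$. Hence $\|\Psi\|_{\rm HS}^2=\sum_{e,f}(\operatorname{tr}\tilde Z_e\tilde Z_f)^2\le d$, and at most $4d$ eigenvalues of $\Psi$ exceed $\frac12$. It follows that $\mathcal E^\eta(T)\ge\operatorname{tr}(MT^2)$ on a subspace $\mathcal V$ of codimension at most $4d$. Let $\mathcal L$ be the $\mathcal E^\eta$-orthogonal complement of $\mathcal V$.

Let $B_i$ be the direct sum of three operators:

- $\Pi\,1_{E_i}\Pi$, where $1_{E_i}$ is the coordinate projection;
- $M^{-1/2}\big(\sum_{e\in E_i}Z_e^2\big)M^{-1/2}$;
- the operator representing $\mathcal E_{\{i\}}$ on $(\mathcal L,\mathcal E^\eta)$.

Then $\sum_i B_i\preceq I$ and $\sum_i\operatorname{tr}B_i\le6d$. At least half of the $B_i$ have trace at most $1/120$. Partitioning these into $120$ classes gives $J$ with $|J|\ge m/240$ and $\sum_{i\in J}B_i\preceq\frac1{30}I$.

On $\mathcal L$ we now have $\mathcal E_J\le\mathcal E^\eta/30$. On $\mathcal V$, split $Y_e=Z_e+\sum_f\Pi_{ef}Y_f$. The first part contributes at most $2\sqrt{\mathcal E^\eta/30}$ to $\sqrt{\mathcal E_J}$, and the second at most $\sqrt{\mathcal E^\eta/30}$. Cauchy-Schwarz gives $\mathcal E_J\le\frac{1+9}{30}\mathcal E^\eta$ on $\mathcal L\oplus\mathcal V$. ∎

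For the third lemma we need some terminology. A *marked module* is a finite-dimensional module $M$ over a complex algebra with the following data for each $i\in[m]$:

- finitely many linear subspaces $W_e\subset M$ with weights $\gamma_e>0$;
- a real function $\tau_i$ on modules that is additive in exact sequences.

For a submodule $V$, put
$$\deg_iV=\tau_i(V)+\sum_{e\text{ belonging to }i}\gamma_e\dim(V\cap W_e),\qquad\deg_v=\sum_i v_i\deg_i.$$
Each $\deg_i$ is supermodular and takes finitely many values.

Let $v\ge0$ and $\deg_vM=0$. We call $M$ *$v$-semistable* if $\deg_v\le0$ on all submodules. Submodules of degree zero are *tight*, and a semistable $M$ is *stable* if only $0$ and $M$ are tight. Morphisms are module maps preserving the subspaces that belong to $\operatorname{supp}v$.

As in King [1994], the semistable modules form an abelian category. Indeed, degree cannot decrease from the coimage of a morphism to its image, so kernels and images are tight and the two induced markings agree. The subobjects are the tight submodules, and the simple objects are the stable modules.

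**Lemma 4.5** (Sparse stability). *Let $\mathbb R^m=\mathcal U\oplus\mathbb R^{S_0}$ with $\mathbf 1\in\mathcal U$ and $|S_0|=p$. Let $M_\alpha$ be finitely many $\mathbf 1$-stable marked modules of total length at most $\ell$, with $\deg_uM_\alpha=0$ for all $u\in\mathcal U$. Then all $M_\alpha$ are $v$-stable for some $v\in\mathcal U$ with $v\ge0$, $S_0\subset\operatorname{supp}v$ and $|\operatorname{supp}v|\le2p+13\ell$.*

*Proof.* We use the following uncrossing fact. Consider constraints $f_0+\sum_i x_if_i\le0$ on a lattice of submodules of length $h$. Here $x\ge0$, and all the functions are supermodular and vanish at $0$. The elements attaining equality form a sublattice, on which each $f_i$ with $x_i>0$ is modular. A modular function is determined by its values on a maximal chain. So the active constraints have rank at most $h$ in the positive variables.

*Initialization.* Take a vertex of the polyhedron of those $x\ge0$ for which $v=\mathbf 1_{S_0}+x$ lies in $\mathcal U$ and makes all modules semistable. This polyhedron contains $\mathbf 1-\mathbf 1_{S_0}$. By uncrossing, $|\operatorname{supp}v|\le2p+\ell$.

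*A refinement step.* Let $S=\operatorname{supp}v$. If $S=[m]$, replace $v$ by $\mathbf 1$ and stop. Otherwise let $h$ be the total length of those tight lattices that have length at least two. Suppose each carries a supermodular function $\sigma$ with finitely many values, vanishing at $0$ and $M_\alpha$. We claim that by adding at most $2h$ indices, we can retain semistability and make every submodule with $\sigma>0$ cease to be tight.

Choose $z_i\in\mathcal U\cap(\mathbf 1_{\{i\}}+\mathbb R^S)$ for $i\notin S$, with $\sum_i z_i=\mathbf 1$. For $j\in S$, $\deg_j$ is modular on the tight lattices, so each $\deg_{z_i}$ is supermodular there. On these lattices impose
$$x\ge0,\qquad\sum_i x_i\deg_{z_i}\le0,\qquad\sigma+\sum_i x_i\deg_{z_i}\le0.$$
A large constant vector $x$ is feasible, and a vertex has at most $2h$ positive entries. Replace $v$ by $v+\varepsilon\sum_i x_iz_i$ for small $\varepsilon>0$. This proves the claim, and it creates no new tight submodules.

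*Three steps halve each length.* Consider one module $M$ whose tight lattice has length $n\ge2$, and let $\operatorname{len}$ be length in that lattice. Choose a minimal nonzero tight $U$. Refine with
$$\sigma(V)=n\,1[U\subset V]-\operatorname{len}V.$$
Afterwards no proper tight submodule contains $U$. If the new length $n'$ exceeds $n/2$, there are two cases. In both, $\operatorname{len}'$ denotes the new length function.

Suppose $M$ now has two nonisomorphic composition factors. Let $\nu(V)$ count the occurrences of the rarest one. Refine with $\sigma=\pm(n'\nu-\nu(M)\operatorname{len}')$ in turn. On the remaining tight submodules $\nu$ is proportional to $\operatorname{len}'$, so chains have length at most $\nu(M)\le n/2$.

Otherwise all composition factors are isomorphic to one $U'$. Since $n'>n/2$, the module $U'$ was already simple before the refinement. Two distinct maximal tight submodules would give two independent morphisms $M\to U'$. By Schur's lemma in the old category, a nontrivial combination of them kills $U$. Its kernel would be a proper tight submodule containing $U$, which is impossible.

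So there is a unique maximal proper tight submodule, and $1[V=M]$ is modular. Refining with $\sigma(V)=\operatorname{len}'V-n'\,1[V=M]$ makes $M$ stable.

Perform these steps for all modules simultaneously. The rounds add at most $6\ell(1+\frac12+\cdots)=12\ell$ indices. ∎

### 4.3 Deleting one matrix

**Proposition 4.6.** *For $m>7000d$ there is $K=K(d,m)$ with the following property. Whenever Hermitian $d\times d$ matrices satisfy $X_1+\dots+X_m=0$, some nonzero $u\ge0$ with a zero entry satisfies (4.1).*

*Proof.* Otherwise there is a counterexample for every integer $K>1$. An ultrapower gives a counterexample over the hyperreal field $\mathbb F$ with $K$ infinite. We will construct a valid $u\in\mathbb F^m$.

A bar denotes the standard part. The symbols $O(x)$ and $o(x)$ denote finite and infinitesimal multiples of $x$, and $\asymp$ means that each side is $O$ of the other.

Write $X_i=\mu_iI+\sum_{e\in E_i}c_eQ_e$. Apply Lemma 4.4 to $Y_e=\sqrt{c_e/2}\,Q_e$, obtaining $J$ with $|J|>28d$ and $\mathcal E_J\le\frac13\mathcal E$. Let $E'=\bigcup_{i\notin J}E_i$.

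**Step 1: Principal angles.** For a projection $P$, let $t$ range over the eigenvalues of $Q_ePQ_e$ on $W_e$. Set
$$a_e=\sum_{\bar t=1}(1-t),\qquad b_e=\sum_{\bar t\ne1}t.$$
Put $a=\sum_e c_ea_e$, $b=\sum_e c_eb_e$ and $a'=\sum_{e\in E'}c_ea_e$. Define
$$\operatorname{Deg}_i(\bar P)=\mu_i\operatorname{tr}\bar P+\sum_{e\in E_i}c_e\dim(\bar W_e\cap\operatorname{im}\bar P),\qquad\operatorname{Deg}_u=\sum_i u_i\operatorname{Deg}_i.$$
Then
$$\operatorname{tr}(X_iP)=\operatorname{Deg}_i(\bar P)+\sum_{e\in E_i}c_e(b_e-a_e).\tag{4.2}$$

Since $\mathcal E(P)=\sum_e c_e\sum_t t(1-t)$, we have $\mathcal E(P)\le a+b=O(\mathcal E(P))$ and $a-a'\le(1+o(1))\mathcal E_J(P)$. Summing (4.2) gives $\operatorname{Deg}_{\mathbf 1}(\bar P)=a-b\le2a-\mathcal E(P)$. Therefore
$$a'=o(\mathcal E(P))\quad\Longrightarrow\quad\operatorname{Deg}_{\mathbf 1}(\bar P)\le-\tfrac14\mathcal E(P).\tag{4.3}$$

Because $K$ is infinite, $h_K(t)=o(t)$ when $\bar t\ne1$. When $\bar t=1$, the number $1-h_K(t)$ is an infinite multiple of $1-t$. So if $u\ge0$ is finite and $\bar u_i>0$ for $i\notin J$, there is an infinite $\omega>0$ with
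$$\sum_i u_iF_K(X_i,P)\le\operatorname{Deg}_u(\bar P)-\omega a'+o(\mathcal E(P)).\tag{4.4}$$

**Step 2: Scales.** Let $\lambda_1,\dots,\lambda_L$ represent the orders of magnitude of the nonzero eigenvalues of the form $\mathcal E$, in increasing order. Put $\lambda_0=0$ and
$$\mathcal A_j=\{T\text{ finite}:\mathcal E(T)=O(\lambda_j)\},\qquad\mathfrak g_j=\{\bar T:T\in\mathcal A_j\}.$$
By the Leibniz rule, $\mathfrak g_0\subset\dots\subset\mathfrak g_L=\mathbb C^{d\times d}$ are unital $*$-algebras. Expanding a finite $T$ in an eigenbasis of $\mathcal E$ shows that for $j\ge1$,
$$\mathcal E(T)=o(\lambda_j)\quad\Longrightarrow\quad\bar T\in\mathfrak g_{j-1}.\tag{4.5}$$
Each projection in $\mathfrak g_j$ lifts to a projection in $\mathcal A_j$. To see this, take the spectral projection of a Hermitian lift for its eigenvalues near $1$. The spectral gap bounds its commutators by a finite multiple of those of the lift.

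At scale $j$, call $e$ *heavy* if $\lambda_j=o(c_e)$ and *medium* if $c_e\asymp\lambda_j$. For heavy $e$, the projection $\bar Q_e$ lies in the commutant $\mathfrak g_j'$. For medium $e$, it lies in $\mathfrak g_{j-1}'$.

**Step 3: At most $d$ linear constraints.** Choose nested maximal abelian $*$-subalgebras $\mathfrak m_j\subset\mathfrak g_j$. Choose projections $P_1=I,P_2,\dots,P_d$ such that, for each $j$, the first $\dim\mathfrak m_j$ lie in $\mathcal A_j$ and their standard parts span $\mathfrak m_j$. Let
$$\tilde{\mathcal U}=\Big\{u\in\mathbb F^m:\sum_i u_i\operatorname{tr}(X_iP_s)=0\text{ for all }s\Big\}.$$
This space contains $\mathbf 1$.

Selecting a minor of largest modulus gives $S_0$ with $|S_0|\le d$ on which these equations can be solved with finite coefficients. Hence the standard parts of the finite solutions form a real space $\mathcal U$ with $\mathbb R^m=\mathcal U\oplus\mathbb R^{S_0}$.

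The function
$$t_i(T)=\mu_i\operatorname{tr}T+\sum_{\text{heavy }e\in E_i}c_e\operatorname{tr}(\bar Q_eT)$$
is a trace on $\mathfrak g_j$. By (4.2), $t_i(\bar P)-\operatorname{tr}(X_iP)=O(\lambda_j)$ for projections $P\in\mathcal A_j$. For finite $u\in\tilde{\mathcal U}$ and $s\le\dim\mathfrak m_j$, we have
$$\sum_i u_it_i(\bar P_s)=\sum_i u_i\big(t_i(\bar P_s)-\operatorname{tr}(X_iP_s)\big)=O(\lambda_j).$$
A trace is determined by its restriction to $\mathfrak m_j$. Consequently
$$\operatorname{Deg}_u(\bar P)=O(\lambda_j)\quad\text{for all projections }\bar P\in\mathfrak g_j.\tag{4.6}$$

For $j\ge1$, the same formula shows that the standard part of $\sum_i u_it_i/\lambda_j$ is a real trace depending linearly on $\bar u\in\mathcal U$. Extend this dependence linearly to $\mathbb R^m$, writing it as $\sum_i\bar u_i\tau_i$. Projections in $\mathfrak g_j$ correspond to $\mathfrak g_j'$-submodules of $\mathbb C^d$, and traces correspond to additive functions on $\mathfrak g_j'$-modules.

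Mark $\mathbb C^d$ with these $\tau_i$ and with the medium subspaces $\bar W_e$, weighted by $\overline{c_e/\lambda_j}$. The resulting degree $\deg^j$ satisfies
$$\operatorname{Deg}_u(\bar P)=\lambda_j\big(\deg^j_{\bar u}(\operatorname{im}\bar P)+o(1)\big).\tag{4.7}$$
By (4.6), $\deg^j_{\bar u}(\operatorname{im}\bar P)=0$ when $\bar P\in\mathfrak g_{j-1}$.

**Step 4: Small angles define an algebra.** Fix $j\ge1$. For $T\in\mathcal A_j$, let
$$\partial T=\Big(\overline{\sqrt{c_e/\lambda_j}\;Q_e^\perp TQ_e}\Big)_{\text{heavy }e\in E'}.$$
This is a tuple of complex matrices, and $\partial(ST)=(\partial S)\bar T+\bar S\,\partial T$. Hence $\mathcal H_0=\{\partial Z:Z\in\mathcal A_j,\ \bar Z=0\}$ is a $\mathfrak g_j$-bimodule.

The orthogonal projection $\pi$ onto $\mathcal H_0^\perp$ is a bimodule map, so $\pi\partial$ descends to a derivation of $\mathfrak g_j$. Derivations of a finite-dimensional semisimple algebra are inner. Thus $\pi\partial T=([N_e,\bar T])_e$ for some matrices $N_e$.

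Let $\mathfrak c_j$ be the algebra generated by $\mathfrak g_j'$ and the $N_e$. Since $\partial$ vanishes on $\mathcal A_{j-1}$, we have $\mathfrak c_j\subset\mathfrak g_{j-1}'$. We claim:

> $(*)$ A subspace is a $\mathfrak c_j$-submodule if and only if it equals $\operatorname{im}\bar P$ for a projection $P\in\mathcal A_j$ with $a'=o(\lambda_j)$.

For heavy $e$, an eigenvector $x\in W_e$ of $Q_ePQ_e$ with norm one and eigenvalue $t$ satisfies $\|Q_e^\perp Px\|^2=t(1-t)$ and $\bar P\bar x=\bar t\bar x$. The other $e$ contribute $o(\lambda_j)$ to $a'$. Therefore
$$\overline{a'/\lambda_j}=\|(\partial P)\bar P\|^2.$$
If this vanishes, applying $\pi$ gives $\bar P^\perp N_e\bar P=0$, as required.

Conversely, lift the projection onto a submodule to $P\in\mathcal A_j$. Then $(\partial P)\bar P=\partial Z$ for an infinitesimal $Z\in\mathcal A_j$. Since $\bar P(\partial P)\bar P=0$, we may assume $Z=P^\perp ZP$. Put $\Omega=Z^*-Z$ and $P'=e^\Omega Pe^{-\Omega}$. As $\Omega$ is infinitesimal, $\partial e^{\pm\Omega}=\pm\partial\Omega$. Hence
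$$(\partial P')\bar P=(\partial P)\bar P+\bar P^\perp(\partial\Omega)\bar P=0.$$
This proves $(*)$.

**Step 5: Choosing the weights.** Regard $\mathbb C^d$ as a marked $\mathfrak c_j$-module. Both $\mathfrak c_j$ and the medium projections commute with $\mathfrak g_{j-1}$. So this module is a direct sum of ranges $M_\alpha$ of minimal projections in $\mathfrak g_{j-1}$. There are $\dim\mathfrak m_{j-1}$ summands, each of degree zero for all weights in $\mathcal U$.

The projection onto a nonzero proper submodule of $M_\alpha$ is not in $\mathfrak g_{j-1}$. Its lift from $(*)$ therefore has $\mathcal E(P)\asymp\lambda_j$, by (4.5). Now (4.3) and (4.7) show that $M_\alpha$ is $\mathbf 1$-stable.

The length of $\mathbb C^d$ over $\mathfrak c_j$ is at most its length over $\mathfrak g_j'$, which is $\dim\mathfrak m_j$. Hence
$$\sum_\alpha(\operatorname{length}M_\alpha-1)\le\dim\mathfrak m_j-\dim\mathfrak m_{j-1}.$$
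Summing over $j$, the modules of length at least two have total length at most $2d$. The others are automatically stable.

Lemma 4.5 gives $v\in\mathcal U$, with at most $28d$ positive entries, that makes all these modules stable. Choose $i_0\in J\setminus\operatorname{supp}v$. Add to $v$ a small multiple of the vector in $\mathcal U$ that is $0$ at $i_0$ and $1$ at the other coordinates outside $S_0$. Stability persists.

Lift the result to $u\in\tilde{\mathcal U}$, keeping the coordinates outside $S_0$. Then $u_{i_0}=0$, and $\bar u_i>0$ for all other $i$. We claim that for each $j\ge1$,
$$\deg^j_{\bar u}(\operatorname{im}\bar P)<0\quad\text{if }\operatorname{im}\bar P\text{ is a }\mathfrak c_j\text{-submodule and }\bar P\notin\mathfrak g_{j-1}.\tag{4.8}$$

The module $\mathbb C^d$ is a direct sum of $\bar u$-stable modules. It is therefore semistable, and every tight submodule is the image of an endomorphism $\varphi$. It suffices to show $\varphi\in\mathfrak g_{j-1}$, since its range projection then lies there too.

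Because $\varphi$ commutes with $\mathfrak c_j$, it has a lift $\Phi\in\mathcal A_j$ with $\partial\Phi=0$. It also preserves the medium subspaces indexed by $E'$. Thus $\sum_{e\in E'}c_e\|Q_e^\perp\Phi Q_e\|^2=o(\lambda_j)$. Next, $\sum_e c_eQ_e$ is scalar, so
$$\sum_e c_e\big(\|Q_e^\perp\Phi Q_e\|^2-\|Q_e\Phi Q_e^\perp\|^2\big)=\operatorname{tr}\Big(\sum_e c_eQ_e[\Phi^*,\Phi]\Big)=0.$$
It follows that
$$\mathcal E(\Phi)=\sum_e c_e\|Q_e^\perp\Phi Q_e\|^2\le o(\lambda_j)+2\mathcal E_J(\Phi)\le o(\lambda_j)+\tfrac23\mathcal E(\Phi).$$
By (4.5), $\varphi\in\mathfrak g_{j-1}$. This proves (4.8).

**Step 6: Checking the test.** The trace condition in (4.1) holds because $P_1=I$. Let $P$ be any projection, and let $j$ be minimal with $\bar P\in\mathfrak g_j$. By (4.5), $\lambda_j=O(\mathcal E(P))$.

If $\mathcal E(P)=O(a')$, then (4.6) bounds the right side of (4.4) by $O(a')-\omega a'\le0$.

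Otherwise $\mathcal E(P)>0$ and $a'=o(\mathcal E(P))$. Then (4.3) and (4.6) give $\mathcal E(P)=O(\lambda_j)$, so $j\ge1$ and $P\in\mathcal A_j$. By $(*)$, $\operatorname{im}\bar P$ is a $\mathfrak c_j$-submodule. By (4.7) and (4.8), the right side of (4.4) is negative.

Thus $u$ satisfies (4.1), a contradiction. ∎

*Proof (Theorem 4.2).* By Carathéodory's theorem we may assume $m\le d^2+1$ and $w_i>0$ for all $i$. If $m>7000d$, normalize $G(w)=I$ and apply Proposition 4.6 to the matrices $w_i\log A_i$.

The function $F_K$ is positively homogeneous in its first argument. So the weights $v_i\propto u_iw_i$ satisfy (4.1) for the matrices $\log A_i$. By Lemma 4.3, we have deleted an input and moved the mean by at most $3d^{3/2}\log K(d,m)$. Repeat this at most $d^2$ times. ∎

## 5 Discussion

For $d\ge3$, the smallest number of matrices that guarantees an error independent of conditioning lies between $2d-1$ and $7000d$. We do not know its exact value. Our upper bounds use compactness, so they provide neither explicit error constants nor an efficient algorithm. It remains open whether the constants can be polynomial in $d$, and whether a Frank-Wolfe method can find such weights.
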